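\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[The Exact Reach of Model Selection]{The Exact Reach of Model Selection in Logistic Regression with Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A researcher chooses $k$ out of $p$ candidate controls by an arbitrary data-dependent rule and reports the treatment coefficient of the refitted logistic regression. For Gaussian candidates that are irrelevant or nearly so, with $k\to\infty$ and $p/k\to\infty$, we find the limit of the set of all coefficients that can be reported. It depends on $K=k\log(p/k)$. When $K=o(n)$ it is an explicit, generally asymmetric interval of length proportional to $K/n$, and the usual confidence interval is valid under every selection rule if and only if $K=o(\sqrt n)$. When $K/n\to\rho>0$ it is a sublevel set of an explicit rate function, up to a sharp threshold at which the maximum likelihood estimator ceases to exist for some selected set. The threshold equals the smallest expected probit loss. When $\rho>\log 2$, every real number can be reported. The results for $\rho>0$ follow from a general principle: selection is equivalent to inventing one control whose relative entropy with respect to independent noise is at most $\rho$. Every such control can be produced, to any accuracy, by finitely many rounds of marginal screening.
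\end{abstract}

\maketitle

\section{Introduction}

A common way to estimate a treatment effect on a binary outcome is to choose some controls from a long list, run a logistic regression on the treatment and the chosen controls, and read off the usual confidence interval. Belloni, Chernozhukov and Wei \cite{BCW}, extending \cite{BCH}, found a way of choosing for which this is legitimate. Their double selection rule keeps the Lasso predictors of both the outcome and the treatment. It gives uniformly valid inference in $s$-sparse models with $p$ controls when $s^2\log^2(p\vee n)=o(n)$.

That result guards against two dangers. Relevant controls may be left out, and orthogonality takes care of this. Irrelevant controls may be let in because of their accidental relation to the sample, and this is handled by proving that only $O(s)$ variables are selected. The second danger is less well understood. The analysis in \cite{BCW} bounds the order of the error on an arbitrarily selected set, and cautions that cross-validation, which selects more variables, may be ill suited to double selection. It does not determine what the extra variables can do to the estimate.

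This paper answers that question for all selection rules at once. We study the set of treatment coefficients obtained by adding at most $k$ of $p$ Gaussian candidates to a regression that already contains the controls that matter. With $K=k\log(p/k)$ and $\rho_n=K/n$, the findings are as follows.
\begin{itemize}
\item[1.] If $\rho_n\to0$, selection moves the estimate by any amount in $\rho_n[b_-,b_+]$, and by no more, to first order. The constants $b_-<0<b_+$ are explicit. This gives the exact worst-case coverage of the usual interval.
\item[2.] If $\rho_n\to\rho\in(0,\rho^*)$, the estimates fill out a fixed compact interval $\{\alpha:J(\alpha)\le\rho\}$.
\item[3.] If $\rho>\rho^*$, some selection separates the data completely. If $\rho>\log2$, the estimates that do exist become dense in the real line.
\end{itemize}

The last two findings come from a result that does not involve the logistic model. Consider the joint empirical law of the data and a standardized sparse combination of the candidates. We show that the set of these laws converges to a ball of radius $\rho$ in relative entropy. That no other law occurs follows by counting. The main point is that the whole ball is reached, although the $\binom pk$ subsets are strongly dependent. We reach it by letting successive rounds of screening supply the drift of a diffusion. The number of columns used is proportional to the energy of the drift, and for F\"ollmer's drift \cite{Follmer,Lehec} this energy equals the relative entropy of the target. Thus a procedure that reads each candidate once does as well as exhaustive search.

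The range of a coefficient across specifications goes back to Leamer \cite{Leamer}; see \cite{CRK} for a recent development. Simultaneous intervals for model-specific targets are constructed in \cite{Berk,BPS}, and \cite{BBN} bounds the order of their width in linear models under restricted isometry. Fan and Zhou \cite{FZ} derive the distribution of the largest spurious likelihood ratio when the selected set is small, and \cite{GZ} studies the best least squares fit by sparse binary vectors. Upper bounds on selection bias in terms of information appear in \cite{RZ}. For logistic regression without selection and with $p$ proportional to $n$, the existence threshold and the bias are known exactly \cite{Cover,CS,SC}. A replica calculation of the capacity of a perceptron with variable selection is given in \cite{XOK}. In projection pursuit, \cite{BKN} shows that all sparse projections are nearly Gaussian when $k\log p=o(n)$, and \cite{MZ} uses stochastic control to describe dense projections that efficient algorithms can find. To our knowledge, the exact range of the post-selection coefficient, the threshold $\rho^*$, and the exact set of sparse projections for $\rho>0$ are new.

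Several ideas in the proofs are borrowed. Greedy choice from fresh blocks of a Gaussian dictionary attains the Gaussian rate-distortion function in \cite{VST}. Steering a diffusion by choosing among random noise vectors is used for image compression in \cite{Theis,Ohayon}. Our passage from approximate to exact separation follows the multistage idea of Kim and Roche \cite{KR}.

Section \ref{sec:setup} defines the limiting objects and the screening procedure. Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses them. The proofs are in Appendix \ref{app:proofs}, with supporting lemmas in Appendices \ref{app:screen} and \ref{app:ineq}.

\subsection{Notation}
We write $\En$ for the average over $i\le n$ and $\|v\|_{2,n}^2=\En[v_i^2]$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\one$ is a vector of ones. The standard normal law is $N$, with density $\varphi$ and distribution function $\Phi$. A standard Gaussian matrix has independent $N$ entries. We put $Qf=\int f\,dQ$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Relative entropy is $\KL$, and $W_1,W_2$ are the Wasserstein distances. Convergence in $W_j$ implies convergence of the integrals of continuous functions with growth of order $j$. Convergence of sets refers to the Hausdorff distance, and ``wp$\to1$'' means with probability tending to one. Constants $c,C$ do not depend on $n$ and may change between occurrences.

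\section{General Setup and Method}\label{sec:setup}

We observe an outcome $y_i$, a treatment $d_i$, a vector $c_i$ of core controls of fixed dimension, and candidates $x_i\in\RR^p$, which are the rows of a matrix $X$. Put $w_i=(d_i,c_i')'$ and call $o_i=(y_i,w_i)$ the core data. A nonrandom set $T$ of candidates, possibly empty, is always included, and up to $k$ more may be chosen:
\[
\cS=\{S:\ T\subseteq S\subseteq\{1,\dots,p\},\ |S\setminus T|\le k\}.
\]
A selection rule is any map from the data to $\cS$. The size of the search is measured by
\[
L=\log(p/k),\qquad K=kL,\qquad \rho_n=K/n .
\]

Let $P$ be the limiting law of $o_i$. An \emph{invented control} is a law $Q$ of a pair $(o,u)$, with $u$ real, whose first marginal is $P$. Its cost is $D(Q)=\KL(Q\,\|\,P\otimes N)$, and
\[
\cK(\rho)=\{Q:\ Q\text{ has first marginal }P,\ D(Q)\le\rho\}.
\]
The set $\cK(\rho)$ is convex and weakly closed. The entropy inequality gives $Qu^2\le4\rho+2\log2$ on it, so it is compact in $W_1$ when $P$ has a second moment.

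If $Q$ has a smooth positive density $f(o,u)$ with respect to $P\otimes N$, its F\"ollmer drift is
\begin{equation}\label{eq:drift}
v(t,o,u)=\frac{\partial}{\partial u}\log\int f(o,u+\sqrt{1-t}\,g)\,\varphi(g)\,dg,\qquad 0\le t\le1 .
\end{equation}
Table \ref{tab:alg} turns this drift into a selection rule for independent standardized candidates.

\begin{table}[ht]
\hrule\medskip
\begin{center}\textbf{Selection by Repeated Screening}\end{center}
\begin{enumerate}
\item[\bf Step 1] Split the candidates outside $T$ into $R$ blocks of equal size. Set $u_0=0\in\RR^n$.
\item[\bf Step 2] For $j=1,\dots,R$, form the working response $v_j\in\RR^n$ and the count $k_j$:
\[
v_{ji}=v\big((j-1)/R,\,o_i,\,u_{j-1,i}\big),\qquad k_j=\lfloor\|v_j\|^2/(2RL)\rfloor+1 .
\]
Let $S_j$ be the $k_j$ columns of block $j$ having the largest inner products with $v_j/\|v_j\|$ (with any fixed unit vector if $v_j=0$). Update
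\[
u_j=u_{j-1}+X_{S_j}\one/\sqrt{Rk_j}.
\]
\item[\bf Step 3] Regress $y_i$ on $w_i$ and the candidates in $S=T\cup S_1\cup\dots\cup S_R$.
\end{enumerate}
\hrule\medskip
\caption{{\small The number of rounds $R$ depends on the target and on the accuracy required, but not on $n$ or $p$. Steps 1 and 2 take $O(np)$ operations and $nR$ evaluations of the drift.}}\label{tab:alg}
\end{table}

\subsection{The Logistic Case and Its Limiting Quantities}
Let $y_i\in\{0,1\}$, $\sigma_i=2y_i-1$, $G(v)=e^v/(1+e^v)$ and $\ell(y,v)=\log(1+e^v)-yv$. Write $\eta=(\alpha,\beta')'$ for the coefficient on $w_i$. The post-selection estimator $\hat\alpha_S$ is the first coordinate of the minimizer of
\[
\En[\ell(y_i,w_i'\eta+x_i'b)]\quad\text{over $\eta$ and over $b$ supported on $S$,}
\]
when there is a unique minimizer. The benchmark $\hat\alpha$ is the estimator that uses $w_i$ alone.

A regression on $w$ and an invented control $u$ has the score
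\[
\psi_{\eta,t}(o,u)=\{y-G(w'\eta+tu)\}\,(w',u)'.
\]
We will see that the least cost of making its treatment coefficient equal to $\alpha$ is
\begin{equation}\label{eq:J}
J(\alpha)=\inf_{\beta,t}\ \sup_{\lambda}\ \Big\{-\Ep_P\log\int\exp\{\lambda'\psi_{\eta,t}(o,u)\}\,\varphi(u)\,du\Big\},
\end{equation}
and that the least cost of separating the two outcomes is
\begin{equation}\label{eq:rhostar}
\rho^*=\inf_a\ \Ep_P[-\log\Phi(\sigma\,w'a)].
\end{equation}
This is the smallest expected probit loss. It lies between the conditional entropy of $y$ given $w$ and $\log2$.

For small searches the answer is more explicit. Let $\eta_0$ be the true coefficient under $P$, and put $\omega=G'(w'\eta_0)$, $H=\Ep_P[\omega ww']$, $V=(H^{-1})_{11}$ and $z=(H^{-1}w)_1$. Up to scale, $z$ is the optimal instrument of \cite{BCW}. Define
\begin{equation}\label{eq:AB}
A=\Big(\frac{\Ep_P[\omega^2z^2]}{\Ep_P[\omega]}\Big)^{1/2},\qquad
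B=-\frac{\Ep_P[G''(w'\eta_0)z]}{2\,\Ep_P[\omega]},\qquad
b_\pm=B\pm\sqrt{A^2+B^2}.
\end{equation}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Logistic Regression after Arbitrary Selection}
We use the following condition.

\medskip\noindent
\textbf{Condition S.} (i) The $o_i$ are i.i.d.\ with a law that converges weakly to $P$, and $\Ep\|w_i\|^4\le C$. Under $P$, $\Ep[y\mid w]=G(w'\eta_0)$ and $\Ep[ww']$ is nonsingular. (ii) We have $x_i=x_i^\circ+r_i$, where the $x_i^\circ$ are i.i.d.\ $N(0,\Sigma)$ and independent of the core data, and the eigenvalues of $\Sigma$ lie in $[1/C,C]$. With
\[
\cB=\{b:\ b'\Sigma b=1,\ b\text{ is supported on some }S\in\cS\},
\]
the errors satisfy $\sup_{b\in\cB}\En[(r_i'b)^2]=o_P(\rho_n)$. (iii) We have $k\to\infty$, $p/k\to\infty$, $|T|=O(k)$ and $\rho_n\to\rho\in[0,\infty)$.

\begin{remark}[Sparse Models and Moderate Selection Mistakes]
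The errors $r_i$ allow the candidates to be weak confounders. Take the design simulated in \cite{BCW}: Gaussian controls with eigenvalues bounded above and below, a linear treatment equation with standard normal noise, and coefficient vectors of bounded norm. Suppose that a set of $O(k)$ controls is always included, and that the remaining coefficients in both equations have squared norm $o(\rho_n)$. Replace the other controls by their population residuals on the included ones. After a rotation, the included controls act through two coordinates, which we place in $c_i$ with the intercept. All other coordinates together have mutual information $o(\rho_n)$ with $o_i$, as one sees by comparison with the model in which the small coefficients vanish. Talagrand's inequality \cite{Talagrand}, $W_2^2(\nu,N(0,\Sigma))\le2\|\Sigma\|\,\KL(\nu\,\|\,N(0,\Sigma))$, applied given $o_i$, yields a coupling with $\Ep\|r_i\|^2=o(\rho_n)$. So parts (i) and (ii) hold whenever the finitely many core coefficients converge.
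\end{remark}

The first result concerns searches whose size is proportional to the sample size.

\begin{theorem}[Range and Existence of Post-Selection Estimators]\label{thm:large}
Suppose that Condition S holds with $\rho>0$.
\begin{itemize}
\item[(a)] If $\rho<\rho^*$, then wp$\to1$ the estimator $\hat\alpha_S$ exists for every $S\in\cS$. The set $\{\alpha:J(\alpha)\le\rho\}$ is a compact interval, and
\[
\{\hat\alpha_S:S\in\cS\}\ \to_P\ \{\alpha:J(\alpha)\le\rho\}.
\]
\item[(b)] For every $\rho$ and every $\alpha$ with $J(\alpha)<\rho$, some selection rule gives $\hat\alpha_S\to_P\alpha$. Moreover, $J(\alpha)\le\log2$ for all $\alpha\in\RR$.
\item[(c)] If $\rho>\rho^*$, $r_i=0$ and $k\ge\log n$, then wp$\to1$ there is an $S\in\cS$ for which the data are completely separated, so that the likelihood has no maximizer.
\end{itemize}
\end{theorem}

The second result covers all smaller searches. Let $\hat V_S$ be the first diagonal entry of the inverse of the average information matrix of the fitted model $S$, so that $(\hat V_S/n)^{1/2}$ is the usual standard error.

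\begin{theorem}[Exact First-Order Effect of Selection]\label{thm:small}
Suppose that Condition S holds with $\rho=0$. Then wp$\to1$ the estimator $\hat\alpha_S$ exists for every $S\in\cS$, and
\[
\Big\{\frac{\hat\alpha_S-\hat\alpha}{\rho_n}:S\in\cS\Big\}\ \to_P\ [b_-,b_+],
\qquad \max_{S\in\cS}|\hat V_S-V|\to_P0 .
\]
\end{theorem}

As an example, let $d_i=\pm1$ with equal probabilities, $c_i=1$ and $\eta_0=(\alpha_0,0)'$. Then $A=2\cosh(\alpha_0/2)$ and $B=\sinh\alpha_0$, so
\[
[b_-,b_+]=[-1-e^{-\alpha_0},\ 1+e^{\alpha_0}].
\]
Here it is easier to exaggerate an effect than to reduce it. The threshold $\rho^*$ is the entropy of a Bernoulli variable with mean $G(\alpha_0)$.

Theorem \ref{thm:small} gives the exact worst-case behavior of the usual interval. The assumption on $\hat\alpha$ below holds, for example, when $o_i$ has law $P$.

\begin{corollary}[Validity under Every Selection Rule]\label{cor:cover}
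In the setting of Theorem \ref{thm:small}, suppose that $\sqrt{n/V}(\hat\alpha-\alpha_0)\rightsquigarrow N$ and $K/\sqrt n\to a\in[0,\infty]$. For a critical value $\bar c>0$, the smallest coverage of $\hat\alpha_S\pm\bar c(\hat V_S/n)^{1/2}$ over all selection rules converges to
\[
\big\{\Phi(\bar c-ab_+/\sqrt V)-\Phi(-\bar c-ab_-/\sqrt V)\big\}_+ .
\]
This equals the nominal level $2\Phi(\bar c)-1$ if and only if $a=0$. If $a<\infty$, lowering the left endpoint by $\rho_nb_+$ and raising the right endpoint by $\rho_n|b_-|$ makes the smallest coverage converge to the nominal level exactly.
\end{corollary}

In the example with $\alpha_0=0$, selection can shift the $t$-statistic by $K/\sqrt n$ in either direction. If $a\ge1.96$, then wp$\to1$ some specification is significant at the five percent level.

Selection need not aim at the treatment coefficient in order to bias it. Let $\hat e_i$, $\hat\omega_i$ and $\hat z_i$ be the residual, the weight and the instrument estimated from the benchmark regression, and put
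\begin{equation}\label{eq:scores}
\xi=\frac{\sum_i\hat e_ix_i}{(\sum_i\hat e_i^2)^{1/2}},\qquad
\zeta=\frac{\sum_i\hat\omega_i\hat z_ix_i}{(\sum_i\hat\omega_i^2\hat z_i^2)^{1/2}} .
\end{equation}
These are the scores for adding candidates to the outcome equation and to the weighted treatment equation.

\begin{corollary}[Over-Selection in the Two Equations]\label{cor:double}
In the setting of Theorem \ref{thm:small}, let $\Sigma=I$, $r_i=0$ and $T=\emptyset$. Fix $\pi\in(0,1)$. Let $S$ be the union of the $\lfloor\pi k\rfloor$ candidates with the largest $|\xi_j|$ and the $\lfloor(1-\pi)k\rfloor$ candidates with the largest $|\zeta_j|$. Then
\[
\hat\alpha_S-\hat\alpha=2\pi B\rho_n+o_P(\rho_n).
\]
\end{corollary}

\subsection{A General Principle for Selected Controls}
For $b\in\cB$, let $\mu_b$ be the empirical law of $(o_i,x_i'b)$, $i\le n$. The next theorem uses no model for the outcome. The $o_i$ may be any i.i.d.\ vectors of fixed dimension with bounded fourth moments and limiting law $P$.

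\begin{theorem}[Selection Is Equivalent to an Invented Control]\label{thm:general}
Suppose that Condition S(ii,iii) holds with $\rho>0$.
\begin{itemize}
\item[(a)] We have $\sup_{b\in\cB}\inf_{Q\in\cK(\rho)}W_1(\mu_b,Q)\to_P0$.
\item[(b)] For every $Q\in\cK(\rho)$ there are, on an enlarged probability space, a random set $S$ that belongs to $\cS$ wp$\to1$ and a random orthogonal matrix $O$ such that
\begin{equation}\label{eq:plant}
\|X_S\Sigma_S^{-1/2}O-(u,\Gamma)\|=o_P(\sqrt n).
\end{equation}
Here $u\in\RR^n$, and the empirical law of $(o_i,u_i)$ converges to $Q$ in $W_2$, in probability. The matrix $\Gamma$ consists of the first $|S|-1$ columns of a standard Gaussian array independent of $(o_i,u_i)_{i\le n}$.
\end{itemize}
Consequently $\{\mu_b:b\in\cB\}\to_P\cK(\rho)$ in the Hausdorff distance induced by $W_1$.
\end{theorem}

Part (b) describes the whole span of the selected controls: one invented control and $o(n)$ columns of noise. This is what allows us to follow the estimator through refitting. When $\Sigma=I$ and $r_i=0$, the proof shows that Table \ref{tab:alg}, applied to a smoothed target with a fixed number of rounds, achieves (b) to any prescribed accuracy.

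\section{Discussion}\label{sec:disc}

\subsection{Relation to Double Selection}
Double selection keeps $O(s)$ controls, so the sparsity condition of \cite{BCW} places it in the regime $K=o(\sqrt n)$. By Corollary \ref{cor:cover}, no guarantee that rests only on including the relevant controls and limiting the number of the others can extend beyond that regime. This obstacle differs from the minimax lower bounds in \cite{CGM}, which arise from true confounders too weak to detect. Here the true model can have fixed dimension, and all the error comes from selection.

Corollary \ref{cor:double} quantifies, for a screening version of double selection, the concern about over-selection raised in \cite{BCW}. Surplus predictors of the treatment have no effect of order $\rho_n$. Each surplus predictor of the outcome adds a bias of $2BL/n$, which is $2L$ times the usual second-order bias from an unselected noise regressor \cite{CM}. The constant $B$ comes from the curvature of the link.

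\subsection{Relation to Thresholds without Selection}
For Gaussian covariates and no selection, Cand\`es and Sur \cite{CS} show that separation occurs once the ratio of dimension to sample size exceeds $\inf_a\Ep(g-\sigma w'a)_+^2$, where $g$ is an independent standard normal. Formula (\ref{eq:rhostar}) is the counterpart under selection. Since $k=o(n)$, the same number of unselected controls would be harmless for consistency. For fair labels independent of $w$ we have $\rho^*=\log2$. Thus sparse linear classifiers fit random labels as soon as $\binom pk\ge2^{(1+\varepsilon)n}$, which is a sparse analogue of Cover's theorem \cite{Cover}.

\subsection{Scope}
The bounds on what selection can do hold for every nonsingular $\Sigma$; the eigenvalue bounds are used only to show that they are attained. We do not treat general non-Gaussian candidates or bounded $p/k$. For $\rho^*\le\rho\le\log2$ we obtain only the inner bound on the range in Theorem \ref{thm:large}(b). The approximations neglect terms of order $k\log L$ against $K$, so they may be coarse unless $p/k$ is large.

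\appendix

\section{Proofs of Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:large}]
We use Theorem \ref{thm:general}, which is proved below.

\emph{Step 1. (Duality.)} Fix $(\eta,t)$ and let $m(h)=\inf\{D(Q):Q\psi_{\eta,t}=h\}$. This function is convex. It is lower semicontinuous and the infimum is attained when finite, because the sets $\cK(\cdot)$ are $W_1$-compact and $\psi_{\eta,t}$ has linear growth. The Gibbs variational formula, applied given $o$, shows that its convex conjugate is
\[
m^*(\lambda)=\sup_Q\{\lambda'Q\psi_{\eta,t}-D(Q)\}=\Ep_P\log\int e^{\lambda'\psi_{\eta,t}}\,dN .
\]
Hence $m(0)=\sup_\lambda\{-m^*(\lambda)\}$, and
\begin{equation}\label{eq:primal}
J(\alpha)=\inf\{D(Q):\ Q\psi_{\eta,t}=0\text{ for some }\beta,t\}.
\end{equation}

\emph{Step 2. (Attaining a given coefficient.)} Let $Q\in\cK(\rho)$ and $Q\psi_{\eta,t}=0$. With $g$ an independent standard normal, put
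\[
M(\tilde\eta,\tilde t,s)=\Ep_Q\,\ell(y,w'\tilde\eta+\tilde tu+sg).
\]
Since $Q\ll P\otimes N$, the coordinates of $(w,u,g)$ are linearly independent in $L^2$. So $M$ is strictly convex. Its gradient vanishes at $(\eta,t,0)$.

Take $S$ as in (\ref{eq:plant}), and write $(\tilde t,\gamma)$ for the coefficients on the columns of $X_S\Sigma_S^{-1/2}O$. As $\ell$ is 1-Lipschitz, the empirical loss equals
\[
\En[\ell(y_i,w_i'\tilde\eta+\tilde tu_i+(\Gamma\gamma)_i)]+o_P(1)
\]
uniformly on bounded sets. Fix $(\tilde\eta,\tilde t,s)$ and apply Lemma \ref{lem:lip}(i), given $(o_i,u_i)_{i\le n}$, to the first $|T|+k=o(n)$ columns of the Gaussian array. Together with the convergence of the empirical law to $Q$, this shows that the loss converges to $M(\tilde\eta,\tilde t,s)$ uniformly over $\|\gamma\|=s$. The loss is Lipschitz in its parameters with a constant $O_P(1)$, so the convergence is uniform on bounded sets.

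For each $\varepsilon>0$, the loss on the sphere of radius $\varepsilon$ around $(\eta,t,0)$ therefore exceeds its value at the center wp$\to1$. By convexity the set of minimizers is nonempty and lies inside the sphere. It contains no line, so the design has full rank and the minimizer is unique. Thus $\hat\alpha_S\to_P\alpha$. The rule that reports the available estimate closest to $\alpha$ does at least as well. With (\ref{eq:primal}), this proves the first claim of (b).

\emph{Step 3. (The bound $J\le\log2$.)} Fix $\eta$ and $t>0$, and put $m=w'(\eta-\eta_0)/t$. Given $o$, let $\tilde u$ have density $2\varphi(\tilde u)G(\sigma t\tilde u)$, which integrates to one by symmetry, and let $u=\tilde u-m$. By Bayes' formula the log odds of $y$ given $(w,u)$ are $w'\eta_0+t\tilde u=w'\eta+tu$. So the law $Q$ of $(o,u)$ satisfies $Q\psi_{\eta,t}=0$. Its cost is
\[
D(Q)=\Ep\big[\log\{2G(\sigma t\tilde u)\}+(u^2-\tilde u^2)/2\big]\le\log2+\Ep|m|+\Ep[m^2]/2 .
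\]
Letting $t\to\infty$ completes (b).

\emph{Step 4. (Proof of (a).)} Let $\rho<\rho^*$. The functional
\[
\chi(\mu)=\min_{\|(a,t)\|=1}\mu\big[\{\sigma(w'a+tu)\}_-\big]
\]
is continuous in $W_1$. Suppose that $\chi(Q)=0$ for some $Q\in\cK(\rho)$. Then $\sigma(w'a+tu)\ge0$ almost surely for a unit vector $(a,t)$. If $t=0$, this contradicts Condition S(i). If $t\ne0$, then given $o$ the variable $u$ lies in a half-line of Gaussian measure $\Phi(\sigma w'a/|t|)$, which forces $D(Q)\ge\rho^*$. So $\chi$ is positive on the compact set $\cK(\rho)$.

By Theorem \ref{thm:general}(a), $\inf_{b\in\cB}\chi(\mu_b)\ge c>0$ wp$\to1$. Since $\ell(y,v)\ge(\sigma v)_-$, on this event
\[
\En[\ell(y_i,w_i'\eta+tx_i'b)]\ge c\|(\eta,t)\|\qquad\text{for all }\eta,\ t\text{ and }b\in\cB .
\]
The loss at zero is $\log2$. Hence every model in $\cS$ has a unique minimizer, and it satisfies $\|(\eta,t)\|\le c^{-1}\log2$.

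In the same way, for each $Q\in\cK(\rho)$ the equation $Q\psi_{\eta,t}=0$ has a unique solution, bounded uniformly in $Q$. Call its first coordinate $\alpha(Q)$. The map $(\mu,\eta,t)\mapsto\mu\psi_{\eta,t}$ is continuous, so $\alpha(\cdot)$ is continuous and $\alpha(\cK(\rho))$ is a compact interval. By (\ref{eq:primal}) and compactness,
\[
\{J\le\rho\}=\bigcap_{\rho<\rho'<\rho^*}\alpha(\cK(\rho'))=\alpha(\cK(\rho)).
\]
For nonempty $S$, the first-order conditions give $\mu_b\psi_{\eta,t}=0$ at the fitted values, for some $b\in\cB$. By Theorem \ref{thm:general}(a), boundedness and continuity, all the estimates lie within $o_P(1)$ of $\alpha(\cK(\rho))$. This also holds for $S=\emptyset$, because $\hat\alpha\to_P\alpha(P\otimes N)$. Step 2, applied on a finite grid, gives the reverse inclusion.

\emph{Step 5. (Proof of (c).)} Choose $a$, $\kappa>0$ and $\rho'$ with $\Ep_P[-\log\Phi(\sigma w'a-\kappa)]<\rho'<\rho$. Under $Q$, let $u$ given $o$ be standard normal conditioned on $\sigma(w'a+u)\ge\kappa$. Then $D(Q)<\rho'$. Take $F$, $\Xi$ and $\tilde\Xi$ from Lemma \ref{lem:pave}, and run the construction of Theorem \ref{thm:general}(b) on half of $F$. It uses at most $k\rho'/\rho$ columns wp$\to1$. It yields an index vector $I_1=(w_i'a+x_i'b)_{i\le n}$ with $\|(\kappa-\sigma I_1)_+\|_{2,n}=o_P(1)$, where operations on vectors are coordinatewise.

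We remove the remaining violations in rounds $j=1,\dots,j_n=\lceil\log_4\log n\rceil$. Fix $\delta\in(0,1/e)$ and put
\[
\kappa_j=\kappa(\tfrac12+2^{-j}),\quad \delta_j=\delta^{4^{j-1}},\quad
k_j=\lfloor(1-\rho'/\rho)k2^{-j}\rfloor,\quad \gamma_j=(\kappa_j-\sigma I_j)_+ .
\]
Since $k\ge\log n$ and $2^{j_n}\le2\sqrt{\log n}$, we have $\min_jk_j\to\infty$. If $\gamma_j=0$ the data are separated and we stop. Otherwise take a fresh block of $\lfloor|F|2^{-j-1}\rfloor$ columns of $\Xi$, and let $S_j$ be the $k_j$ of them best aligned with $v=\sigma\gamma_j/\|\gamma_j\|$. Lemma \ref{lem:screen}(i) gives
\[
X_{S_j}\one/\sqrt{k_j}=M_jv+\nu_j,\qquad
\nu_j=(1-1/L)^{1/2}(I-vv')g+\tilde\Xi_{S_j}\one/\sqrt{k_j},
\]
where $g$ is standard Gaussian given the past. The conditional law of $S_j$ does not depend on $v$, so $S_j$ is independent of $\tilde\Xi$. Hence $\Ep[\nu_{ji}^{10}]\le C$.

The number of columns in the block whose inner product with $v$ exceeds $\sqrt L$ is binomial. Its mean is $k_je^{L/2+o(L)}$, which is at least $8k_j$ for large $n$. So $M_j\ge(k_jL/2)^{1/2}$ except with probability $e^{-k_j}$, and $\sum_je^{-k_j}\to0$.

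Set $I_{j+1}=I_j+(\|\gamma_j\|/M_j)X_{S_j}\one/\sqrt{k_j}$. If the bound on $M_j$ holds and $\|\gamma_j\|_{2,n}\le\delta_j$, then $\sigma I_{j+1}\ge\kappa_j-C2^{j/2}\delta_j|\nu_j|$. Using $(s-t)_+\le s^5/t^4$ for $s,t>0$,
\[
\gamma_{j+1}\le\big(C2^{j/2}\delta_j|\nu_j|-\kappa2^{-j-1}\big)_+\le C^j\delta_j^5|\nu_j|^5 .
\]
By Markov's inequality, the $\|\cdot\|_{2,n}$ norm of the right side exceeds $\delta_{j+1}=\delta_j^4$ with probability at most $C^j\delta_j^2$. If no round fails, the final vector satisfies $\max_i\gamma_{j_n+1,i}\le\sqrt n\,\delta^{\log n}\le n^{-1/2}$. Then every margin is positive for large $n$, and at most $k$ candidates have been added to $T$. The probability of failure is at most $\sum_jC^j\delta_j^2+o(1)$, which is arbitrarily small for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Put $\tau=\sqrt{\rho_n}\to0$, $\bar\omega=\Ep_P[\omega]$ and $\cU=\{Xb:b\in\cB\}$. By convexity the benchmark estimator $\hat\eta$ converges to $\eta_0$. Let $a_i=w_i'\hat\eta$ and $\hat H=\En[\hat\omega_iw_iw_i']$, so that $\hat H\to_PH$ and $\hat z_i=(\hat H^{-1}w_i)_1$. In Steps 1--3 all remainders are uniform over $u\in\cU$ and $S\in\cS$.

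\emph{Step 1. (Uniform bounds.)} Apply Lemma \ref{lem:lip}(ii) to linear functions, to weighted Euclidean norms, and to $u\mapsto\|(|u|-M)_+\|_{2,n}$. For weights $q_i$ that depend only on the core data we obtain, wp$\to1$,
\begin{align}
&|\En[q_iu_i]|\le2\tau\|q\|_{2,n},\label{eq:u1}\\
&\En[q_iu_i^2]=\En[q_i]+o_P(1)\quad\text{if }\max_i|q_i|\le C,\label{eq:u2}\\
&\|(|u|-M)_+\|_{2,n}\le\Big\{\int(|g|-M)_+^2\,dN(g)\Big\}^{1/2}+2\tau.\label{eq:u3}
\end{align}
By (\ref{eq:u3}) and the moment condition, the vectors $(w_i'\Delta+tu_i)_{i\le n}$ with $\|(\Delta,t)\|\le1$ are uniformly square integrable under $\En$, wp$\to1$. Hence, for fixed $C_0$,
\begin{equation}\label{eq:cubic}
\En[|v_i|^3\wedge v_i^2]=o_P(\tau^2)\qquad\text{for }v_i=w_i'\Delta+tu_i,\quad\|(\Delta,t)\|\le C_0\tau .
\end{equation}
By (\ref{eq:u1}) and (\ref{eq:u2}),
\begin{equation}\label{eq:gram}
\En[\hat\omega_i(w_i'\Delta+tu_i)^2]=\Delta'H\Delta+\bar\omega t^2+o_P(1)\|(\Delta,t)\|^2 .
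\end{equation}
Since $\En[\hat e_iw_i]=0$, replacing $a_i$ by $a_i+v_i$ changes the loss by
\[
-t\En[\hat e_iu_i]+\tfrac12\En[\hat\omega_iv_i^2]+o_P(\tau^2).
\]
On the sphere $\|(\Delta,t)\|=C_0\tau$ this is at least $\{cC_0^2-2C_0-o_P(1)\}\tau^2$, which is positive for large $C_0$. So wp$\to1$ every model has a unique minimizer, with fitted index $a_i+v_i$ and $\|(\Delta,t)\|\le C_0\tau$. From now on $\Delta,t,u,v$ refer to this minimizer.

We have $|G'(a_i+v_i)-\hat\omega_i|\le|v_i|\wedge1$ and $\|v\|_{2,n}=o_P(1)$. By uniform square integrability, (\ref{eq:gram}) remains true in all directions with the fitted weights in place of $\hat\omega_i$. This proves the claim about $\hat V_S$.

\emph{Step 2. (Equations for the core coefficients.)} Let $\varrho_i(v)=G(a_i+v)-G(a_i)-\hat\omega_iv$. Then
\[
|\varrho_i(v)|\le v^2\wedge|v|,\qquad|\varrho_i'(v)|\le|v|,\qquad
|\varrho_i(v)-\tfrac12G''(a_i)v^2|\le|v|^3\wedge v^2 .
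\]
By (\ref{eq:cubic}), $\En[\varrho_i(v_i)^2]=o_P(\tau^2)$. The first-order conditions for $\eta$ are
\begin{equation}\label{eq:foc}
\hat H\Delta=-t\En[\hat\omega_iw_iu_i]-\En[w_i\varrho_i(v_i)],
\end{equation}
so $\Delta=o_P(\tau)$. Replacing $\varrho_i(v_i)$ by $\varrho_i(tu_i)$ in (\ref{eq:foc}) causes an error of at most
\[
\|\Delta\|\,\En[\|w_i\|^2(|v_i|+|tu_i|)]=o_P(\tau^2).
\]
Fix $M$ and split $\En[w_i\varrho_i(tu_i)]$ according to whether $\|w_i\|\le M$. By (\ref{eq:u2}) and (\ref{eq:cubic}), the first part equals
\[
\tfrac12t^2\En[G''(a_i)w_i1\{\|w_i\|\le M\}]+o_P(\tau^2).
\]
The second part has norm at most $\En[q_ih(C_0\tau u_i)]$, where $q_i=\|w_i\|1\{\|w_i\|>M\}$ and $h(v)=v^2\wedge|v|$. This function of $u$ has Gaussian mean at most $C_0^2\tau^2\|q\|_{2,n}$ and Lipschitz constant $2C_0\tau\|q\|_{2,n}$ with respect to $\|\cdot\|_{2,n}$. By Lemma \ref{lem:lip}(ii) it is at most $C\tau^2\|q\|_{2,n}$, and $\|q\|_{2,n}=O_P(1/M)$. Letting $M\to\infty$ and taking the first coordinate of $\Delta$,
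\begin{equation}\label{eq:delta}
\hat\alpha_S-\hat\alpha=-t\En[\hat\omega_i\hat z_iu_i]+B\bar\omega t^2+o_P(\tau^2).
\end{equation}

\emph{Step 3. (Equations for the selected coefficients.)} Write $tu=\tilde X\theta$ with $\tilde X=X_S\Sigma_S^{-1/2}$, so that $t^2=\|\theta\|^2$. The first-order conditions for $\theta$ are
\[
\En\big[\tilde x_i\{\hat e_i-\hat\omega_iw_i'\Delta-\hat\omega_i\tilde x_i'\theta-\varrho_i(v_i)\}\big]=0 .
\]
By (\ref{eq:u2}), $\|\tilde X\|=O_P(\sqrt n)$ and $\|\En[\hat\omega_i\tilde x_i\tilde x_i']-\bar\omega I\|=o_P(1)$. Also $\En[\hat e_i^2]\to_P\bar\omega$. With the bounds of Step 2,
\[
\big\|\theta-(n\bar\omega)^{-1/2}\Sigma_S^{-1/2}\xi_S\big\|=o_P(\tau).
\]
Write $\langle\xi,\zeta\rangle_S=\xi_S'\Sigma_S^{-1}\zeta_S$. Substitution in (\ref{eq:delta}) gives the uniform expansion
\begin{equation}\label{eq:expansion}
n(\hat\alpha_S-\hat\alpha)=B\langle\xi,\xi\rangle_S-A\langle\xi,\zeta\rangle_S+o_P(K).
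\end{equation}

\emph{Step 4. (Outer bound.)} By (\ref{eq:scores}), $\xi=X'h_1$ and $\zeta=X'h_2$ for unit vectors $h_1,h_2$ that depend only on the core data. We have $h_1'h_2=o_P(1)$, because $\Ep_P[\{y-G(w'\eta_0)\}\omega z]=0$. The errors $r_i$ change $\Sigma_S^{-1/2}\xi_S$ and $\Sigma_S^{-1/2}\zeta_S$ by $o_P(\sqrt K)$ uniformly, and may be ignored. Then $\langle\xi,\xi\rangle_S+\langle\zeta,\zeta\rangle_S$ increases with $S$ and is at most $1+|h_1'h_2|$ times a chi-squared variable with $2|S|=O(k)$ degrees of freedom. There are at most $e^{K+k}$ maximal sets, so Gaussian concentration gives
\[
\max_{S\in\cS}\{\langle\xi,\xi\rangle_S+\langle\zeta,\zeta\rangle_S\}\le2K\{1+o_P(1)\}.
\]
The quadratic form $(s,t)\mapsto Bs^2-Ast$ has eigenvalues $b_\pm/2$. Therefore the right side of (\ref{eq:expansion}) lies within $o_P(K)$ of $K[b_-,b_+]$.

\emph{Step 5. (Inner bound.)} Fix an angle $\phi$. Choose orthonormal vectors $h,h^\perp$ in the span of $h_1,h_2$ with
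\[
h_1=h\cos\phi-h^\perp\sin\phi+o_P(1),\qquad h_2=h\sin\phi+h^\perp\cos\phi+o_P(1).
\]
Apply Lemma \ref{lem:pave}, which does not change the forms $\langle\cdot,\cdot\rangle_S$. Let $S$ consist of $T$ and the $k$ columns of $\Xi$ best aligned with $h$. Given the core data, this choice is independent of $\Xi'h^\perp$, $\tilde\Xi$ and $X_T^\circ$. By Lemma \ref{lem:screen}(ii),
\[
\|X_S'h\|^2=2K+o_P(K),\qquad\|X_S'h^\perp\|^2=o_P(K),\qquad\|\Sigma_S-I\|\le1/L .
\]
By (\ref{eq:expansion}), $(\hat\alpha_S-\hat\alpha)/\rho_n\to_PB+B\cos2\phi-A\sin2\phi$. These limits fill $[b_-,b_+]$, and a finite grid of angles completes the proof.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{cor:cover} and \ref{cor:double}]
The smallest coverage over rules is the probability that the intervals of all $S\in\cS$ cover. Put $Z_n=\sqrt{n/V}(\hat\alpha-\alpha_0)$. If $a<\infty$, Theorem \ref{thm:small} shows that the largest and smallest $t$-statistics are $Z_n+ab_\pm/\sqrt V+o_P(1)$. Both coverage statements follow, and $b_-<0<b_+$ because $A>0$. If $a=\infty$, the range of the estimates is of larger order than the length of the intervals, so the limit is zero.

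For Corollary \ref{cor:double}, call the two selected sets $S_1$ and $S_2$. Given the core data, the pairs $(\xi_j,\zeta_j)$ are i.i.d.\ normal with unit variances and correlation $o_P(1)$. The proof of Lemma \ref{lem:screen}(ii) gives $\|\xi_{S_1}\|^2=2\pi K+o_P(K)$ and $\|\zeta_{S_2}\|^2=O_P(K)$. Regressing each score on the other shows that $\|\zeta_{S_1}\|^2$ and $\|\xi_{S_2}\|^2$ are $o_P(K)$. Hence $\langle\xi,\xi\rangle_S=2\pi K+o_P(K)$ and $\langle\xi,\zeta\rangle_S=o_P(K)$. Now apply (\ref{eq:expansion}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1. (Proof of (a).)} By Lemma \ref{lem:lip}(ii), $\sup_{b\in\cB}\|Xb\|_{2,n}\le C$ wp$\to1$. So wp$\to1$ all the $\mu_b$ lie in a set $\mathcal C$ of laws with bounded second moment, which is $W_1$-compact. The laws in $\mathcal C$ at distance at least $\delta$ from $\cK(\rho)$ form a compact set. It therefore suffices to show that each $\mu\in\mathcal C\setminus\cK(\rho)$ has a neighborhood that contains no $\mu_b$ wp$\to1$.

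If the first marginal of $\mu$ is not $P$, this follows from the law of large numbers. Otherwise $\KL(\mu\,\|\,P\otimes N)>\rho$. By the Donsker--Varadhan formula there are a bounded Lipschitz function $h$ and $\varepsilon>0$ with $(P\otimes N)e^h=1$ and $\mu h>\rho+3\varepsilon$. For fixed $b\in\cB$, Markov's inequality gives
\[
\mathrm P\big(\En[h(o_i,b'x_i^\circ)]>\rho+\varepsilon\big)\le\exp\{-n(\rho+\varepsilon-o(1))\}.
\]
On each maximal support take a $(1/L)$-net of the unit sphere of the norm $(b'\Sigma b)^{1/2}$. The nets have at most $e^{K+k}(3L)^{O(k)}=e^{n\rho+o(n)}$ points in all. Passing to the nearest net point and dropping $r_i$ change $\mu_bh$ by $o_P(1)$, uniformly. A union bound gives $\sup_{b\in\cB}\mu_bh\le\rho+2\varepsilon$ wp$\to1$, as required.

\emph{Step 2. (Regular targets.)} Call $Q$ regular if its density $f(o,u)$ is bounded away from zero, is bounded together with its first three derivatives in $u$, and depends on $o$ only through a finite partition into $P$-continuity sets. We claim that every $Q\in\cK(\rho)$ is a $W_2$-limit of regular laws of cost less than $\rho$.

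Fix $\delta\in(0,1)$. Take a partition whose cells have diameter at most $\delta$, except for one cell on which the integral of $\|o\|^2$ is at most $\delta^2$. Averaging $f$ over each cell moves $Q$ by at most $3\delta$ in $W_2$, and does not increase the cost by Jensen's inequality. Set $f=1$ on null cells. Next truncate $f$ at a level $M$ and renormalize in each cell. As $M\to\infty$, the law and its cost converge, by dominated convergence. Then replace $u$ by $\sqrt{1-\delta^2}\,u+\delta g$, with $g$ an independent standard normal. This does not increase the cost and makes all derivatives of the density bounded. Finally mix with $P\otimes N$ with weight $\delta$. This bounds the density below and multiplies the cost by at most $1-\delta$. Taking $M$ large and $\delta$ small proves the claim.

By a diagonal argument it now suffices to prove (b) for regular $Q$ with $D(Q)<\rho$, with the error in (\ref{eq:plant}) at most $\delta\sqrt n$ wp$\to1$ for an arbitrary fixed $\delta>0$.

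\emph{Step 3. (The diffusion and its Euler scheme.)} For regular $Q$, the drift (\ref{eq:drift}) is bounded and Lipschitz in $(t,u)$. Let $W$ be a Brownian motion independent of $o$, and let
\[
dU_t=v(t,o,U_t)\,dt+dW_t,\qquad U_0=0 .
\]
The integral in (\ref{eq:drift}) solves the backward heat equation, so It\^o's formula gives
\[
\log f(o,U_1)=\int_0^1v\,dW_t+\frac12\int_0^1v^2\,dt .
\]
By Girsanov's theorem, the path $U$ has density $f(o,U_1)$ with respect to Wiener measure, given $o$. It follows, as in \cite{Follmer,Lehec}, that when $o\sim P$,
\[
(o,U_1)\sim Q,\qquad \frac12\,\Ep\int_0^1v(t,o,U_t)^2\,dt=D(Q).
\]
Let $h_j^*=\sqrt R\,(U_{j/R}-U_{(j-1)/R})$ for $j\le R$. Rotate $h^*\in\RR^R$ so that its first coordinate becomes $R^{-1/2}\sum_jh_j^*=U_1$. The density of the path depends only on this coordinate. Hence the other $R-1$ coordinates are independent standard normals, independent of $(o,U_1)$.

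Put $g_j=\sqrt R\,(W_{j/R}-W_{(j-1)/R})$. The Euler scheme is $\bar u_0=0$ and
\[
\bar v_j=v((j-1)/R,o,\bar u_{j-1}),\qquad h_j=g_j+\bar v_j/\sqrt R,\qquad \bar u_j=\bar u_{j-1}+h_j/\sqrt R .
\]
The Cauchy--Schwarz and Gronwall inequalities give
\begin{equation}\label{eq:euler}
\|h-h^*\|^2\le\int_0^1\{\bar v_{\lceil Rt\rceil}-v(t,o,U_t)\}^2dt=:Y,\qquad Y\le C,\quad \Ep[Y\mid o]\le C/R,
\end{equation}
where $C$ depends only on $Q$. In particular $D_R:=(2R)^{-1}\sum_j\Ep_P[\bar v_j^2]\to D(Q)$. Fix $R$ so large that $D_R<\rho$, $C/R<\delta^2/4$ and $\sup v^2<2R\rho$. The last condition ensures that each $k_j\le k$ for large $n$.

\emph{Step 4. (Screening follows the Euler scheme.)} Apply Lemma \ref{lem:pave} and run Steps 1 and 2 of Table \ref{tab:alg} on $\Xi$. In round $j$, condition on the core data and the earlier rounds, and let $\Gamma_j$ be the Gaussian matrix of Lemma \ref{lem:screen}. Let $O_j$ be an orthogonal matrix with first column $\one/\sqrt{k_j}$, and write $\Gamma_jO_j=(g_j,\Gamma_j^\perp)$. Since $\sqrt{2Lk_j}=\|v_j\|/\sqrt R+O(\sqrt L)$ and $L=o(n)$, Lemma \ref{lem:screen}(ii) gives
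\begin{equation}\label{eq:round}
\big\|\Xi_{S_j}O_j-(g_j+v_j/\sqrt R,\ \Gamma_j^\perp)\big\|=o_P(\sqrt n).
\end{equation}
The vectors $g_1,\dots,g_R$ are independent standard Gaussian and independent of the core data. By Lemma \ref{lem:screen}(i), the update $u_j$ involves $\Gamma_j$ only through $g_j$. So the matrices $\Gamma_j^\perp$ remain independent standard Gaussian given the core data, all the $g_j$ and all the $k_j$.

For each $i$, extend $g_{1i},\dots,g_{Ri}$ to a Brownian motion by inserting independent bridges, and define the variables of Step 3 from this motion and $o_i$. They are i.i.d.\ across $i$. By (\ref{eq:round}), the Lipschitz property of $v$ and induction on $j$,
\[
\|u_j-\bar u_j\|+\|v_j-\bar v_j\|=o_P(\sqrt n),\qquad j\le R .
\]
By the law of large numbers, $\sum_jk_j/k\to_PD_R/\rho<1$. So $S\in\cS$ wp$\to1$.

By (\ref{eq:euler}) and the law of large numbers, the $n\times R$ matrices with rows $h_i$ and $h_i^*$ differ by at most $\delta\sqrt n/2$ in Frobenius norm wp$\to1$. Combine this with (\ref{eq:round}) and the rotation of Step 3. After an orthogonal transformation, the matrix $(X_T^\circ,\Xi_{S\setminus T})$ is within $\delta\sqrt n/2+o_P(\sqrt n)$ of $(u,\Gamma)$. Here $u_i$ is the endpoint of the $i$th diffusion, and $\Gamma$ collects the other $R-1$ rotated columns, $X_T^\circ$ and the $\Gamma_j^\perp$. Padded with fresh Gaussian columns, $\Gamma$ is a standard Gaussian array independent of $(o_i,u_i)_{i\le n}$. The pairs $(o_i,u_i)$ are i.i.d.\ with bounded fourth moments and limiting law $Q$, so their empirical law converges to $Q$ in $W_2$.

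Finally, $S$ is independent of $\tilde\Xi$, so $\|\tilde\Xi_{S\setminus T}\|=O_P(\sqrt{n/L})$. Since $\|\Sigma_S-I\|\le1/L$, Condition S(ii) shows that $X_S\Sigma_S^{-1/2}$ differs from $(X_T^\circ,\Xi_{S\setminus T})$ by $o_P(\sqrt n)$. This proves (b). The argument is unchanged if only half of $F$ is used, and if $D(Q)<\rho'<\rho$ it can be run with $D_R<\rho'$.

The first column of $X_S\Sigma_S^{-1/2}O$ is $Xb$ for some $b\in\cB$. So the last assertion of the theorem follows from (a), (b) and the compactness of $\cK(\rho)$.
\end{proof}

\section{Auxiliary Results for Screening}\label{app:screen}

\begin{lemma}[Nearly Independent Candidates]\label{lem:pave}
Under Condition S(ii,iii), there is a linear change of the candidates that preserves the column span of each $X_S$, $S\in\cS$, and the set $\{Xb:b\in\cB\}$, after which the following hold. The matrix $X_T^\circ$ is standard Gaussian and independent of the other columns of $X^\circ$. There is a set $F$ disjoint from $T$ with $\log(|F|/k)=L+o(L)$ and $\|\Sigma_F-I\|\le1/L$. On an enlarged probability space,
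\[
X_F^\circ=(1-1/L)^{1/2}\,\Xi+\tilde\Xi,
\]
where $\Xi$ is standard Gaussian and $\tilde\Xi$ has i.i.d.\ centered Gaussian rows with covariance at most $(2/L)I$. The matrices $\Xi$, $\tilde\Xi$, $X_T^\circ$ and the core data are independent.
\end{lemma}

\begin{proof}
Using $\Sigma$, whiten the coordinates in $T$ and replace the others by their standardized residuals on these. The new covariance has unit diagonal and bounded norm. We use the paving theorem of \cite{MSS}: for a symmetric matrix $M$ with zero diagonal and $\varepsilon\in(0,1)$, the coordinates can be split into $O(\varepsilon^{-4})$ classes, on each of which the principal submatrix has norm at most $\varepsilon\|M\|$. Apply it to $\Sigma_{T^c}-I$ with $\varepsilon=c/L$, and let $F$ be the largest class. Then $|F|\ge cp/L^4$. The decomposition exists because $\Sigma_F-(1-1/L)I$ has eigenvalues in $[0,2/L]$.
\end{proof}

When $\Sigma=I$ this reduction is unnecessary, and the proofs apply with $F=T^c$ and $\Xi=X_F^\circ$.

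\begin{lemma}[One Round of Screening]\label{lem:screen}
Let $\Xi$ be an $n\times p'$ standard Gaussian matrix, $v$ a unit vector, and $S$ the $k'$ columns with the largest inner products with $v$. Put $m=\Xi_S'v$.
\begin{itemize}
\item[(i)] The law of $(S,m)$ does not depend on $v$. On an enlarged space, $\Xi_S=vm'+(I-vv')\Gamma$, where $\Gamma$ is standard Gaussian and independent of $(S,m)$.
\item[(ii)] If $\log(p'/k)=L+o(L)$, then uniformly in $k'\le k$ and $v$,
\[
\|m-\sqrt{2L}\,\one\|=o_P(\sqrt K),\qquad \|\Xi_S-\Gamma-\sqrt{2L}\,v\one'\|=o_P(\sqrt K).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\Xi'v$ is standard Gaussian and independent of $(I-vv')\Xi$. This gives (i), with $\Gamma=(I-vv')\Xi_S+vg'$ for a fresh standard Gaussian vector $g$.

For the first bound in (ii) it suffices to take $k'=k$. For fixed $\delta\in(0,1)$, the number of coordinates of $\Xi'v$ above $(1-\delta)\sqrt{2L}$ is binomial with mean at least $ke^{\delta L}$ for large $n$. So all entries of $m$ exceed this level wp$\to1$. With $a^2=2\log(p'/k)$, we also have
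\[
\Ep\sum_{j\le p'}\{(\Xi'v)_j-a\}_+^2\le p'e^{-a^2/2}=k=o(K).
\]
The two facts give the first bound. The second follows because $\|g\|=O_P(\sqrt k)$.
\end{proof}

\section{An Auxiliary Inequality}\label{app:ineq}

Part (i) of the next lemma uses an argument of Schechtman \cite{Schechtman}.

\begin{lemma}\label{lem:lip}
Let $f:\RR^n\to\RR$ satisfy $|f(u)-f(\tilde u)|\le\Lambda\|u-\tilde u\|_{2,n}$, and let $\bar f$ be its mean under $N(0,I_n)$.
\begin{itemize}
\item[(i)] If $\Gamma$ is an $n\times m$ standard Gaussian matrix, then with probability at least $1-e^{-s^2/2}$,
\[
\sup_{\|b\|=1}|f(\Gamma b)-\bar f|\le\Lambda(C\sqrt m+s)/\sqrt n .
\]
\item[(ii)] Under Condition S(ii,iii), $\sup_{b\in\cB}|f(Xb)-\bar f|\le2\Lambda\sqrt{\rho_n}$ wp$\to1$. Here $f$ and $\Lambda$ may depend on $n$ and on the core data.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale so that $f$ is 1-Lipschitz in the Euclidean norm. For unit vectors $b$ and $\tilde b$, the vectors $\Gamma(b+\tilde b)$ and $\Gamma(b-\tilde b)$ are independent. Given the first, $f(\Gamma b)-f(\Gamma\tilde b)$ is an odd 1-Lipschitz function of the second. It is therefore centered and sub-Gaussian with parameter $\|b-\tilde b\|$. By Dudley's entropy bound, the supremum in (i) has mean at most $C\sqrt m$. The supremum is itself 1-Lipschitz in $\Gamma$, and Gaussian concentration proves (i).

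For (ii), condition on the core data and apply (i) with $s=\sqrt{3K}$ to $X_S^\circ\Sigma_S^{-1/2}$ for each of the at most $e^{K+k}$ maximal sets $S$. The total failure probability is at most $e^{k-K/2}\to0$. The term $C\sqrt{|S|}$ and the errors $r_i$ contribute $o_P(\sqrt K)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBN} F. Bachoc, G. Blanchard and P. Neuvial. On the post selection inference constant under restricted isometry properties. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{BPS} F. Bachoc, D. Preinerstorfer and L. Steinberger. Uniformly valid confidence intervals post-model-selection. \emph{Ann. Statist.} 48, 2020. arXiv:1611.01043.
\bibitem{BCH} A. Belloni, V. Chernozhukov and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81, 2014.
\bibitem{BCW} A. Belloni, V. Chernozhukov and Y. Wei. Post-selection inference for generalized linear models with many controls. \emph{J. Bus. Econom. Statist.} 34, 2016. arXiv:1304.3969.
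\bibitem{Berk} R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao. Valid post-selection inference. \emph{Ann. Statist.} 41, 2013.
\bibitem{BKN} P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
\bibitem{CGM} T. T. Cai, Z. Guo and R. Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{CS} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 2020. arXiv:1804.09753.
\bibitem{CRK} B. Coker, C. Rudin and G. King. A theory of statistical inference for ensuring the robustness of scientific results. \emph{Management Sci.} 67, 2021. arXiv:1804.08646.
\bibitem{CM} G. M. Cordeiro and P. McCullagh. Bias correction in generalized linear models. \emph{J. Roy. Statist. Soc. Ser. B} 53, 1991.
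\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
\bibitem{FZ} J. Fan and W.-X. Zhou. Guarding against spurious discoveries in high dimensions. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{GZ} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.
\bibitem{KR} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56, 1998.
\bibitem{Leamer} E. E. Leamer. Let's take the con out of econometrics. \emph{Amer. Econ. Rev.} 73, 1983.
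\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{MZ} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
\bibitem{Ohayon} G. Ohayon, H. Manor, T. Michaeli and M. Elad. Compressed image generation with denoising diffusion codebook models. \emph{Proc. ICML}, 2025.
\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{Schechtman} G. Schechtman. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.
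\bibitem{SC} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019. arXiv:1803.06964.
\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Theis} L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. Preprint, 2022.
\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{XOK} Y. Xu, M. Ohzeki and Y. Kabashima. Storage capacity of perceptron with variable selection. Preprint, 2025.
\end{thebibliography}

\end{document}
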